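# The optimal convergence exponent of proximal gradient methods with alternated or periodically interrupted inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternated inertial methods switch the inertia off at every second step. We ask how fast the inertial proximal gradient method can be if the inertia is switched off at least once in every $p$ steps. The problem is composite and convex, the inertial parameters are nonnegative, the stepsizes are at most $2/L$, and all parameters are fixed in advance. Let $s=\log_2(1+\sqrt2)\approx1.27$. We show that the best worst-case objective error after $N$ steps lies between $c_\varepsilon p^{-2}(N/p)^{-s-\varepsilon}$ and $Cp^{-2}(N/p)^{-s}$, for every $\varepsilon>0$ and uniformly in $2\le p\le N$. Thus alternated inertia accelerates the method, no fixed period improves on its exponent, and the period $N^\theta$ has optimal exponent $s+(2-s)\theta$. The upper bound is attained by an explicit schedule with a constant stepsize. The lower bound also covers nonnegative multistep inertia that is erased periodically.

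**MSC:** 65K10; 90C25; 90C60

**Keywords:** Convex optimization; Proximal gradient method; Alternated inertia; Restart; Silver rate; Lower bounds

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous on $H$. We suppose that the problem

$$\min_{x\in H}F(x):=f(x)+g(x)\tag{1.1}$$

has a nonempty solution set $S$. Starting from $x_{-1}=x_0$ and $\delta_1=0$, the inertial proximal gradient method computes

$$y_n=x_{n-1}+\delta_n(x_{n-1}-x_{n-2}),\qquad x_n=\operatorname{prox}_{\lambda_ng}\big(y_n-\lambda_n\nabla f(y_n)\big).\tag{1.2}$$

Without inertia, and with $\lambda_n=1/L$, the worst-case error after $N$ steps has order $1/N$. Nesterov [14] and Beck and Teboulle [2] chose $\delta_n$ so as to obtain the order $1/N^2$, which is optimal for first-order methods [15].

In 2015, Mu and Peng [13] proposed to take $\delta_n=0$ at every second step. This *alternated inertia* was developed by Iutzeler and Hendrickx [7] and by Iutzeler and Malick [8], who showed that it restores monotonicity properties which ordinary inertia destroys. Restart schemes [16] interrupt the inertia at longer intervals.

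In 2020, Duan, Zhang and Bu [4] studied (1.2) with full and with alternated inertia, allowing viscosity terms, scaling and errors. They proved convergence when $\sum\delta_n\|x_n-x_{n-1}\|<\infty$. Their experiments show a speedup and little difference between the two kinds of inertia, but their theorems give no rate. This raises the question of how much acceleration survives when the inertia is interrupted.

Call $(\delta_n)$ **$p$-interrupted** if $\delta_n\ge0$ for all $n$ and any $p$ consecutive terms include a zero. Alternated inertia has $p=2$. Define

$$\mathcal E(N,p)=\inf_{(\delta_n),(\lambda_n)}\ \sup_{H,f,g,\ x_0\notin S}\ \frac{F(x_N)-\min F}{L\operatorname{dist}(x_0,S)^2}.$$

The infimum runs over $p$-interrupted sequences and over $\lambda_n\in(0,2/L]$, the range of [4] with its endpoint included. The parameters may depend on $N,p,L$, but not otherwise on the problem. Put $\rho=1+\sqrt2$ and $s=\log_2\rho$.

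**Theorem 1.1** *There is an absolute constant $C$, and for each $\varepsilon>0$ there is $c_\varepsilon>0$, such that for all $2\le p\le N$,*

$$\frac{c_\varepsilon}{p^2\,(N/p)^{s+\varepsilon}}\ \le\ \mathcal E(N,p)\ \le\ \frac{C}{p^2\,(N/p)^{s}}.$$

For each fixed $p$ the optimal exponent is therefore $s$. A rate $N^{-2+o(1)}$ is possible exactly when $p=N^{1-o(1)}$. Parameters $\delta_n\le1$, as in restarted FISTA, cannot do better than $1/(Np)$ (Example 4.2). The schedule below gains the factor $(N/p)^{s-1}$ over that order.

The exponent $s$ comes from work on long steps. Altschuler and Parrilo [1] obtained the *silver rate* $O(N^{-s})$ for gradient descent. Grimmer, Shu and Wang [5] and Zhang and Jiang [19] built such schedules by joining shorter ones. Wang, Ma, Yang and Zhou [17] treated the relaxed proximal point method, and Bok and Altschuler [3] treated (1.1) with unbounded stepsizes $\lambda_n$.

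In 2026, Ma and Chen [11] proved a lower bound specific to gradient descent with predetermined steps. Ye and Liu [18] showed that the silver rate is almost optimal for that method, and Jeong and Hong [9] showed that it is optimal up to a constant. When $g=0$ and $p=2$, method (1.2) is gradient descent, so in that case [9] is stronger than our lower bound. These results concern methods without momentum. For $p\ge3$, method (1.2) combines several gradients in one step, and for $p=N$ it includes FISTA.

For the upper bound we adapt the joining idea of [1, 5, 19] to accelerated blocks of a composite method with a constant stepsize. Inside a block the inertia rises and then falls. Such profiles are known from methods for making gradients small [10].

For the lower bound we select a chain of long moves and reset the hard function after each of them. This part is already needed for gradient descent, and we claim no priority for it over [9, 11, 18]. The new difficulty is that a block of steps can inspect the function while it makes its long move. We prove that such a block either behaves like a single blind jump or is unstable (Lemma 3.4).

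Section 2 collects the tools. Section 3 proves the two bounds, and Section 4 gives examples.

## 2 Preliminaries

The first lemma is immediate from the definition of the proximal operator.

**Lemma 2.1** *Let $\varphi\le\psi$ be proper, convex and lower semicontinuous, and let $x=\operatorname{prox}_{\lambda\varphi}y$. If $\psi(x)=\varphi(x)$, then $x=\operatorname{prox}_{\lambda\psi}y$.*

For the next lemma, suppose that the stepsize is $1$ and that $\nabla f$ is $\ell$-Lipschitz. Given points $y_i$, set

$$a_i=\nabla f(y_i),\quad \alpha_i=a_i/\sqrt\ell,\quad x_i=\operatorname{prox}_g(y_i-a_i),\quad G_i=y_i-x_i,$$

$$\Phi_i=f(y_i)-\langle a_i,G_i\rangle+g(x_i),\qquad e(i,j)=\Phi_j-\Phi_i-\langle G_i,x_j-x_i\rangle+\langle a_j-a_i,G_j\rangle .$$

For a probability vector $\mu$, we write $G_\mu$, $a_\mu$, $\alpha_\mu$ and $e(\mu,j)$ for the corresponding averages over $i$.

**Lemma 2.2** *We have $F(x_j)\le\Phi_j+\frac\ell2\|G_j\|^2$ and*

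$$e(\mu,j)\ge\tfrac12\|\alpha_j-\alpha_\mu\|^2,\tag{2.1}$$

$$e(\mu,k)=e(\mu,j)+e(j,k)+\langle G_j-G_\mu,x_k-x_j\rangle+\langle a_j-a_\mu,G_k-G_j\rangle.\tag{2.2}$$

*Proof* The first claim is the descent lemma. Next,

$$e(i,j)=\big[f(y_j)-f(y_i)-\langle a_i,y_j-y_i\rangle\big]+\big[g(x_j)-g(x_i)-\langle G_i-a_i,x_j-x_i\rangle\big].$$

The first bracket is at least $\|a_j-a_i\|^2/(2\ell)$ by [15, Theorem 2.1.5]. The second is nonnegative because $G_i-a_i\in\partial g(x_i)$. Jensen's inequality gives (2.1), and (2.2) follows by expansion. □

**Lemma 2.3** (Hardy's inequality and its dual, see [6]) *For $b_1,\dots,b_p\ge0$, both*

$$\sum_{n<p}\Big(\frac1{p-n}\sum_{j>n}b_j\Big)^2\qquad\text{and}\qquad\sum_{n<p}\Big(\sum_{j>n}\frac{b_j}j\Big)^2$$

*are at most $4\sum_jb_j^2$.*

From now on $0<\varepsilon\le\frac12$, $\sigma=s+\varepsilon$ and $1+\eta=4^\varepsilon$, so that $0<\eta\le1$. The case $\varepsilon=0$ of the next inequality underlies the joining rules of [5, 19].

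**Lemma 2.4** *If $x,y>0$ and $x+y+(1+\eta)xy\ge1$, then $x^{1/\sigma}+y^{1/\sigma}\ge1$.*

*Proof* Put $\nu=1/s$. Parametrize the part $x\ge y\ge 0$ of the curve $x+y+xy=1$ by $1+x=\sqrt2e^\tau$ and $1+y=\sqrt2e^{-\tau}$, where $0\le\tau\le\frac12\log2$.

The function $x^\nu+y^\nu$ equals $1$ at both endpoints. Its derivative has the sign of $u(\tau)=2\tau-(1-\nu)\log(x/y)$. We have $u(0)=0$, and $u'=2-(1-\nu)(1+1/(xy))$ is decreasing. So the derivative can only change sign from positive to negative, and $x^\nu+y^\nu\ge1$ on the curve.

Equivalently, $a^s+b^s+(ab)^s\le1$ whenever $a,b\ge0$ and $a+b=1$. For such $a,b$ we have $(1+\eta)(ab)^\varepsilon\le1$, so $a^\sigma+b^\sigma+(1+\eta)(ab)^\sigma\le1$. The claim follows by strict monotonicity in $x$ and $y$. □

**Lemma 2.5** *Let $c,m_1,\dots,m_n>0$. A set $T\subset\{1,\dots,n\}$ cuts the other indices into $|T|+1$ possibly empty intervals, called gaps. Put*

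$$U(T)=\prod_{\text{gaps }I}\Big(c+\sum_{j\in I}m_j\Big)\prod_{i\in T}\frac{1+\eta}{m_i}.$$

*Then $U^*:=\min_TU(T)\le c(n+1)^\sigma$.*

*Proof* We use induction, the case $n=0$ being clear. The function $U^*$ extends continuously to $m\in[0,\infty)^n$. By induction, it is at most $cn^\sigma$ if some $m_i=0$, and it is always at most $(1+\eta)c^2n^{2\sigma}/m_i$. Hence, if the claim fails, $U^*$ attains its maximum at a vector with positive entries. Call such a vector extremal.

Adding $i$ to $T$ multiplies $U$ by

$$\frac{(1+\eta)AB}{m_i(A+B+m_i-c)},$$

where $A,B\ge c$ are the factors of the two new gaps. This ratio increases strictly with $A$ and with $B$. Therefore $U(T\cup T')U(T\cap T')\le U(T)U(T')$, with strict inequality if $T,T'$ are nonempty and disjoint. So minimizing sets are closed under intersection, and any two nonempty ones meet.

At an extremal vector, $\emptyset$ is minimizing. Otherwise some $i$ lies in every minimizing set, and decreasing $m_i$ increases $U^*$. There is also a nonempty minimizing set, since otherwise increasing $m_1$ increases $U^*$. Let $T$ be the smallest one.

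Suppose that $T$ contains two indices $i,j$. Perturb $m_i,m_j$ slightly so that their product is unchanged and their sum increases. The new vector is extremal, but $\emptyset$ is no longer minimizing. This is a contradiction.

Hence $T=\{i\}$, and $U^*=A+B+m_i-c=(1+\eta)AB/m_i$. The empty set is optimal on each side of $i$, so induction gives $A\le ci^\sigma$ and $B\le c(n+1-i)^\sigma$. Lemma 2.4 applies to $x=A/U^*$ and $y=B/U^*$. It yields

$$(U^*)^{1/\sigma}\le A^{1/\sigma}+B^{1/\sigma}\le c^{1/\sigma}(n+1).\qquad\square$$

## 3 Main results

Auxiliary notation is local to each subsection.

### 3.1 An accelerated schedule with interrupted inertia

**Algorithm 1**

1. Choose $p\ge2$ and $x_0\in H$. For $1\le n\le p$, put
$$d_n=\max\Big\{1,\frac{\min\{n,p-n\}}{20}\Big\},\qquad t_n=d_1+\dots+d_n.$$
2. Put $\vartheta=p/10$ and $A_0=t_p$. For $j\ge0$, put
$$b_j=(\sqrt2-1)A_j-\vartheta,\qquad A_{j+1}=2A_j+b_j.$$
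3. For $i\ge0$ and $2\le n\le p$, set $\delta_{ip+n}=(d_n-1)/d_{n-1}$. For $i\ge1$, set $\delta_{ip+1}=b_j$, where $2^j$ is the largest power of $2$ dividing $i$.
4. Run (1.2) with a constant stepsize $\lambda$.

Since $A_0\ge p$, all $b_j$ are positive and $A_j\ge0.9\rho^jA_0$. Since $d_2=1$, we have $\delta_{ip+2}=0$, so the sequence is $p$-interrupted.

**Theorem 3.1** *There are absolute constants $\ell_0\in(0,1]$ and $C$ such that, for $0<\lambda\le\ell_0/L$ and $N=2^jp$, Algorithm 1 satisfies*

$$F(x_N)-\min F\le\frac{\operatorname{dist}(x_0,S)^2}{2\lambda A_j}\le\frac{C\operatorname{dist}(x_0,S)^2}{\lambda\,p^2(N/p)^s}.$$

*Proof* Replace $(f,g)$ by $(\lambda f,\lambda g)$, and use Lemma 2.2 with $\ell=\lambda L$. Constants denoted by $C$, and those implicit in $\asymp$, are absolute. Put $Z_i=(\sqrt\vartheta\,G_i,\ \alpha_i/\sqrt\vartheta)$.

We find an absolute $\kappa\in(0,\frac1{100}]$ with the following property. For small $\ell$ and any starting point, the first $w=2^jp$ steps admit a probability vector $\mu$ such that, with $A=A_j$,

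$$x_0-x_w=AG_\mu,\qquad A\,e(\mu,w)+\kappa A\|Z_\mu-Z_w\|^2\le\tfrac12A^2\big(\|G_\mu\|^2-\|G_w\|^2\big).\tag{3.1}$$

*Step 1. Weights for one block.* Let $\mathbf 1_n$ be the unit mass at $n$. Define probability vectors by

$$d_n\pi_n=(d_n-1)\pi_{n-1}+\mathbf 1_n,\qquad t_n\mu_n=\sum_{i\le n}d_i\pi_i,$$

and put $v_n=G_{\pi_n}$. Then $x_{n-1}-x_n=d_nv_n$ and $x_0-x_n=t_nG_{\mu_n}$. Also $v_p=G_p$, because $d_p=1$.

For $2\le n\le p$, define

$$k_{n-1}=\frac{t_{n-1}t_n}{d_n^2},\qquad B_{n-1}=k_{n-1}-t_{n-1},\qquad c_n=B_{n-1}-(B_n+d_n)\frac{d_n-1}{d_n},$$

with $B_p=0$. We claim that $B_{n-1}\ge0$ and $c_n\ge0$.

If $d_n=1$, then $c_n=B_{n-1}=t_{n-1}^2$. If $d=d_n>1$, then $t_{n-1}\ge20d^2/3$, which gives $B_{n-1}\ge0$. Moreover, $d^2c_n=t_{n-1}^2-k_nd(d-1)$. This is nonnegative because

$$\log\frac{t_nt_{n+1}}{t_{n-1}^2}\le\frac{4d}{t_{n-1}}\le\frac{0.6}d\le\log\frac{(d-1/20)^2}{d(d-1)}\le\log\frac{d_{n+1}^2}{d(d-1)}.$$

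Hence $0\le c_n\le B_{n-1}\le k_{n-1}$. By construction,

$$t_n\mu_n+B_n\pi_n=t_{n-1}\mu_{n-1}+(B_{n-1}-c_n)\pi_{n-1}+\frac{B_n+d_n}{d_n}\mathbf 1_n.\tag{3.2}$$

*Step 2. Inequality (3.1) for $j=0$.* Put $\hat e(i,n)=e(i,n)-\langle a_n-a_i,G_n-G_p\rangle$. The definition of $e$ and (2.1) give

$$\hat e(i,n)=\hat e(i,n-1)-\hat e(n,n-1)+d_n\langle G_i-G_n,v_n\rangle,$$

$$\hat e(i,n)\ge\tfrac14\|\alpha_n-\alpha_i\|^2-\ell\|G_n-G_p\|^2.$$

Consider

$$I_n=\tfrac12\|x_0-x_n\|^2-\tfrac12t_n^2\|v_n\|^2-t_n\hat e(\mu_n,n)-B_n\hat e(\pi_n,n),$$

so that $I_1=0$. Using (3.2), we obtain

$$\begin{aligned}I_n-I_{n-1}={}&k_{n-1}\hat e(n,n-1)+c_n\hat e(\pi_{n-1},n)+\tfrac12(d_n^2-t_n^2)\|v_n\|^2\\&+\tfrac12t_{n-1}^2\|v_{n-1}\|^2+d_n\langle k_{n-1}G_n-B_{n-1}v_{n-1},v_n\rangle .\end{aligned}$$

Substitute $G_n=d_nv_n-(d_n-1)v_{n-1}$ and $k_{n-1}d_n^2=t_{n-1}t_n$. The last three terms then add up to $\frac12t_{n-1}^2\|v_n-v_{n-1}\|^2$. Therefore $I_p\ge\frac12V+\frac14W-\ell E$, where, with sums over $2\le n\le p$,

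$$V=\sum t_{n-1}^2\|v_n-v_{n-1}\|^2,\qquad W=\sum k_{n-1}\|\alpha_n-\alpha_{n-1}\|^2,$$

$$E=\sum k_{n-1}\big(\|G_{n-1}-G_p\|^2+\|G_n-G_p\|^2\big).$$

We show that $E\le CV$. Since $t_n\asymp n^2$ and $d_n\asymp\min\{n,p+1-n\}$, we have $E\le C\sum_{n=1}^p n^4d_n^{-2}\|G_n-G_p\|^2$. Put $z_1=0$ and $z_n=n^2\|v_n-v_{n-1}\|$ for $n\ge2$. From $G_n-G_p=(d_n-1)(v_n-v_{n-1})+v_n-v_p$ we get

$$\frac{n^2}{d_n}\|G_n-G_p\|\le z_n+C\sum_{i>n}\frac{z_i}i+\frac C{p+1-n}\sum_{i>n}z_i .$$

Lemma 2.3 gives $E\le CV$. Thus $I_p\ge(V+W)/4$ for small $\ell$.

Now take $\mu=\mu_p$ and $A=t_p\asymp p^2$. Then $I_p=\frac12A^2(\|G_\mu\|^2-\|G_p\|^2)-Ae(\mu,p)$. Summation by parts gives

$$A(G_p-G_\mu)=\sum t_{n-1}(v_n-v_{n-1}),\qquad A(\alpha_p-\alpha_\mu)=\sum w_{n-1}(\alpha_n-\alpha_{n-1}),$$

where $w_n=A\mu(\{1,\dots,n\})$. We have $w_n\le A$, and (3.2) implies $w_n\le k_n$. By the Cauchy–Schwarz inequality,

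$$A\|Z_\mu-Z_p\|^2\le\frac{\vartheta p}AV+\frac p\vartheta W\le C(V+W).$$

This proves (3.1) for $j=0$ and fixes $\kappa$.

*Step 3. Doubling.* Put $A=A_j$, $b=b_j$, $A'=2A+b$ and $r=A'/A\in[2.3,\rho]$. Let $u=2^jp$ and $w=2u$.

Step $u$ has no inertia, so $y_{u+1}=x_u-bG_u$. Since $\delta_{u+2}=0$, steps $u+1,\dots,w$ repeat the first $u$ steps from the starting point $y_{u+1}$. Let $\mu'$ and $\mu''$ be the vectors given by (3.1) for the two halves, and put

$$A'\mu=A\mu'+b\mathbf 1_u+A\mu''.$$

Then $x_0-x_w=A'G_\mu$. Write $X=x_u-x_w=bG_u+AG_{\mu''}$ and $D=G_u-G_{\mu''}$, and put

$$S_1=\|Z_{\mu'}-Z_u\|^2,\qquad S_2=\|Z_{\mu''}-Z_w\|^2,\qquad S_3=\|Z_{\mu''}-Z_u\|^2.$$

By (2.2),

$$A'e(\mu,w)=Ae(\mu',u)+(A+b)e(u,w)+Ae(\mu'',w)+A\langle G_{\mu'}-G_u,X\rangle+A\epsilon_1,$$

$$\langle D,X\rangle=e(\mu'',u)+e(u,w)-e(\mu'',w)+\epsilon_2.$$

Here $\epsilon_1=\langle a_u-a_{\mu'},G_w-G_u\rangle$ and $\epsilon_2=\langle a_u-a_{\mu''},G_w-G_u\rangle$. Both are at most $C\sqrt\ell\,(S_1+S_2+S_3)$ in absolute value.

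Let $R'$ and $R''$ be the right sides of the inequality in (3.1) for the two halves. Let $R=\frac12A'^2(\|G_\mu\|^2-\|G_w\|^2)$. Expanding the squares gives

$$R=R'+r^2R''+A\langle G_{\mu'}-G_u,X\rangle+A'\langle D,X\rangle+\Gamma\|D\|^2,$$

where $\Gamma=\frac12(A^2-2Ab-b^2)=\frac\vartheta2(2\sqrt2A-\vartheta)\ge\frac12\vartheta A'$. Combining these identities with the induction hypothesis, we find

$$\begin{aligned}R-A'e(\mu,w)\ge{}&\kappa AS_1+\kappa r^2AS_2+A'e(\mu'',u)+\Gamma\|D\|^2\\&+(r^2-r-1)Ae(\mu'',w)+Ae(u,w)-A\epsilon_1+A'\epsilon_2 .\end{aligned}$$

By (2.1) and $\vartheta\ge\frac15$, the first line is at least

$$\Sigma:=\kappa AS_1+\kappa r^2AS_2+\tfrac1{10}A'S_3.$$

The second line is at least $-0.03\,\Sigma$ if $\ell$ is below an absolute constant. On the other hand,

$$Z_\mu-Z_w=\frac1r(Z_{\mu'}-Z_u)+(Z_{\mu''}-Z_w)+\frac{A+b}{A'}(Z_u-Z_{\mu''}).$$

The Cauchy–Schwarz inequality gives $\kappa A'\|Z_\mu-Z_w\|^2\le(2/r+10\kappa)\Sigma\le0.97\,\Sigma$. Hence (3.1) holds for $j+1$.

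*Step 4. The objective error.* Let $x^*\in S$, and introduce an index $*$ with $y_*=x_*=x^*$. Then $G_*=0$ and $\Phi_*=\min F$. Since $e(\mu,*)\ge0$,

$$\Phi_w-\min F\le e(\mu,w)+\langle G_\mu,x_w-x^*\rangle-\langle a_w-a_\mu,G_w\rangle.$$

Multiply by $A$, and use (3.1), Young's inequality and Lemma 2.2. The result is

$$A\big(F(x_w)-\min F\big)\le\tfrac12\|x_0-x^*\|^2-\Big(\frac{A^2}2-\frac{\ell A\vartheta}{4\kappa}-\frac{\ell A}2\Big)\|G_w\|^2 .$$

The last bracket is nonnegative for $\ell\le\kappa$. Undoing the scaling and using $A_0\asymp p^2$ completes the proof. □

### 3.2 A lower bound for methods with periodically erased memory

We prove the lower bound for a class that is larger than (1.2).

**Definition 3.2** A *block scheme* applied to a convex function $\varphi$ consists of consecutive blocks. A block that starts at $u$ computes

$$x_i=u-\sum_{j\le i}a_{ij}v_j,\qquad v_i\in\partial\varphi(x_i),\qquad i=1,\dots,n,$$

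and passes its *exit point* $u-\sum_jh_jv_j$ to the next block. The coefficients are fixed in advance, may differ between blocks, and satisfy

$$0<a_{jj}\le1,\qquad a_{jj}\le a_{j+1,j}\le\dots\le a_{nj}\le h_j.\tag{3.3}$$

The *mass* of the block is $m=\sum_jh_j$. The *position* of step $i$ is $\tau_i=\sum_{j\le i}a_{ij}$.

Each $x_i$ is a proximal point, so the run is uniquely determined. The positions increase within a block. There is no upper bound on the mass.

**Theorem 3.3** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Consider a block scheme with $K$ blocks of at most $P$ steps each. There is a convex function $\varphi\ge0$ on some $\mathbb R^d$, with $\varphi(0)=0$, such that the last exit point $u$ of the run from the unit vector $e_1$ satisfies*

$$\varphi(u)\ge c_\varepsilon P^{-2}K^{-s-\varepsilon}.$$

We first fix constants, assuming $\varepsilon\le\frac12$. There are vectors $\nu_i=(\nu_i',-\nu_i'')\in\mathbb R^2$, $0\le i\le q$, and $\chi\in(0,1]$, depending only on $\varepsilon$, such that

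$$\begin{gathered}\nu_i'\ge\chi,\qquad0\le\nu_i''\le\nu_q''=1,\qquad 1+\tfrac\eta2\ge\|\nu_0\|\ge\dots\ge\|\nu_q\|,\\ \langle\nu_i,\nu_j\rangle\ge0,\qquad\langle\nu_i,\nu_{i+1}\rangle\ge\|\nu_{i+1}\|^2+\chi .\end{gathered}\tag{3.4}$$

Indeed, take $\theta=\pi/(2Q)$ and the vectors $(\cos\theta)^{2i}(\cos i\theta,-\sin i\theta)$ for $0\le i<Q$. Stop at an index $q$ maximizing $(\cos\theta)^{2i}\sin i\theta$, and divide by that maximum. The maximum tends to $1$ as $Q\to\infty$, so a large $Q$ works.

Put

$$C_1=(400/\chi)^q,\qquad\zeta=\frac{\chi\eta}{32},\qquad\Lambda=\frac{80C_1}{\chi\eta},$$

$$J=P+1,\qquad M_0=25J^2,\qquad t=\frac{1024M_0}\zeta,\qquad M=\frac t\zeta.$$

Thus $M$ is $(P+1)^2$ times a constant depending only on $\varepsilon$.

Let $m_k$ be the mass of block $k$. For $0\le k<l$, set

$$S_{kl}=\sum_{k<j<l}m_j,\qquad r_{kl}=16M+S_{kl}.$$

Call the pair $(k,l)$ *regular* if $m_j\le16r_{jl}$ for all $k<j<l$.

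We say that $(k,\gamma,t')$ is *attainable* if there is a convex $\varphi\ge0$ on some $\mathbb R^d$, $d\ge2$, with $\varphi(0)=0$ and the following properties:

(a) The last coordinate of every subgradient of $\varphi$ lies in $[-\gamma,0]$.

(b) In block $k$ of the run from $e_1$, every $v_i$ with $\tau_i\le t'$ has last coordinate $-\gamma$.

The function $\gamma(x^1-x^2)_+$ on $\mathbb R^2$ shows that

$$(l,\gamma,t')\ \text{is attainable whenever }0<2\gamma(S_{0l}+t')\le1.\tag{3.5}$$

**Lemma 3.4** *Let $(k,\gamma,t)$ be attainable. Suppose that block $k$ has at most $P$ steps and mass $m\ge M$, and put $D=\gamma m$. Let $l>k$ and $0<\gamma'\le D/M$. Then $(l,\gamma',t')$ is attainable in each of the following cases:*

(i) $\gamma'(S_{kl}+t')\le D/4$;

(ii) *$(k,l)$ is regular, $t'=t$, and $\gamma'=D/\big((1+\eta)(S_{kl}+\Lambda M)\big)$.*

*Proof* In both cases $\gamma'(S_{kl}+t')\le D$. Let $\varphi(x',\omega)$ witness the hypothesis, where $\omega$ is the last coordinate. The *force* on a coordinate means minus the corresponding entry of a subgradient.

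By (a) and (3.3), $\omega$ never decreases along the run. Let $\omega_k\ge0$ be its value at the start of block $k$. Below, $a_{ij},h_j,\tau_j$ refer to block $k$. Put

$$W(\tau)=\sum_{j:\ \tau_j>\tau}h_j.$$

Call the block *blind* if $W(t)\le\zeta m/2$ and $W(\zeta m)\le t$. Steps 1–3 treat blind blocks, and Steps 4–5 treat the others.

*Step 1. The exit point of a blind block.* Put $\bar\omega=\omega_k+\zeta D$ and $z=\omega-\bar\omega$. Introduce a new last coordinate $w$. Let $\Psi\ge0$ be convex on $\mathbb R^2$, with

$$\Psi(z,0)=0\ \text{ for }z\le0,\qquad\partial\Psi\subset[0,2\gamma']\times[-\gamma',0].\tag{3.6}$$

Define

$$\tilde\varphi=\varphi\big(x',\min\{\omega,\bar\omega\}\big)+\Psi(z,w).$$

Since $\varphi$ is nonincreasing in $\omega$, the function $\tilde\varphi$ is convex and $\tilde\varphi\ge\varphi$. It vanishes at $0$ and satisfies (a) with $\gamma'$.

In the old run, $\omega\le\bar\omega$ before block $k$ and at all its steps with $\tau_j\le\zeta m$. By Lemma 2.1 these steps are unchanged. They include the steps with $\tau_j\le t$, because $t\le\zeta m$. The remaining steps have total weight at most $t$, and $\gamma't\le\zeta D$. At the exit point we therefore have

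$$D\ge z\ge\gamma\big(m-W(t)\big)-2\gamma't-\zeta D,\qquad 0\le w\le\gamma't.$$

So the exit value of $(z,w)$ lies in the rectangle

$$\mathcal B=[(1-4\zeta)D,\ D]\times[0,\zeta D].$$

Next, $\tilde\varphi\ge\varphi(x',\bar\omega)+\Psi(z,w)$, with equality when $z\ge0$. By Lemma 2.1, after block $k$ the pair $(z,w)$ follows the run for $\Psi$ alone, as long as that run has $z\ge0$.

*Step 2. A blind block in case (i).* Take $\Psi=\gamma'(z-w)_+$. Up to position $t'$ of block $l$,

$$z-w\ge(1-5\zeta)D-2\gamma'(S_{kl}+t')>0.$$

Hence $z>0$ and the force on $w$ is $\gamma'$. This proves (b).

*Step 3. A blind block in case (ii).* We divide the blocks between $k$ and $l$ into groups, starting from the right. Put $\mu_q=B_q=t$. For $i=q-1,\dots,1$, let group $i$ be the shortest string of blocks that immediately precedes those already used and has mass $\mu_i\ge4B_{i+1}/\chi$. Put $B_i=B_{i+1}+\mu_i$.

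Regularity, applied to the leftmost block of the group, gives $B_i\le85B_{i+1}/\chi+256M$. Hence $B_i\le(400/\chi)^{q-i}M$. If the blocks run out during this procedure, then $S_{kl}+t\le C_1M$, so (i) holds and Step 2 applies. Otherwise the unused blocks form group $0$, of mass $\mu_0\ge0$, and

$$\gamma'B_1\le C_1D/\Lambda.$$

For $X\in\mathcal B$, define a polygon by $X_0=X$ and $X_{i+1}=X_i-\gamma'\mu_i\nu_i$ for $0\le i\le q$. Let $\psi_i$ be the affine functions with gradients $\gamma'\nu_i$ such that $\psi_q(X_{q+1})=0$ and $\psi_i(X_{i+1})=\psi_{i+1}(X_{i+1})$. Put

$$\Psi_X=\max\{0,\psi_0,\dots,\psi_q\}.$$

Let $E\ge0$ be the function on the polygon that equals $\psi_j$ on segment $j$. Along that segment, $E-\psi_i$ changes at the rate $\gamma'^2(\langle\nu_i,\nu_j\rangle-\|\nu_j\|^2)$ per unit of mass. By (3.4), this rate is

- at most $0$ for $j<i$;
- at least $\chi\gamma'^2$ for $j=i+1$;
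- at least $-4\gamma'^2$ for $j>i+1$.

Since $E-\psi_i$ vanishes on segment $i$ and $\chi\mu_{i+1}\ge4B_{i+2}$ for $i\le q-2$, it follows that $\psi_i\le E$ on the whole polygon. Thus $\gamma'\nu_j\in\partial\Psi_X$ on segment $j$.

On the polygon we have $w\le\zeta D+\gamma'(\mu_0\nu_0''+B_1)=\zeta D+\gamma'B_1$, because $\nu_0''=0$ by construction. We also have

$$z\ge\Big(1-4\zeta-\frac{1+\eta/2}{1+\eta}\Big)D\ge\frac{\eta D}8.$$

Since $E(X_{i+1})\le4\gamma'^2B_1$, we get

$$\psi_i(0,0)=E(X_{i+1})-\gamma'\langle\nu_i,X_{i+1}\rangle\le\gamma'D\Big(\frac{5C_1}\Lambda+\zeta-\frac{\chi\eta}8\Big)\le0.$$

As $\nu_i'>0$, the function $\Psi_X$ satisfies (3.6).

The functions $\Psi_X$ are translates of one Lipschitz function. Hence the exit value of $(z,w)$ depends continuously on $X$, and by Step 1 it lies in $\mathcal B$. By Brouwer's theorem we can choose $X$ equal to this exit value.

For that choice, the blocks of group $i$ move along segment $i$ with the constant subgradient $\gamma'\nu_i$, since positions do not exceed masses. The steps of block $l$ with position at most $t$ lie on segment $q$. There the force on $w$ is $\gamma'\nu_q''=\gamma'$. This proves (b).

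*Step 4. An amplifier for a block that is not blind.* Let $j_0\ge1$ be the last index with $\tau_{j_0}\le t$. Put

$$A_n=\sum_{j\le\min\{n,j_0\}}a_{nj}.$$

If $W(t)>\zeta m/2$, we use $A_n\ge t-1\ge t/2$ for $n>j_0$. Otherwise $W(\zeta m)>t$, and $A_n\ge\tau_n-W(t)\ge\zeta m/2$ whenever $\tau_n>\zeta m$. In either case,

$$\sum_nh_nA_n\ge\zeta tm/4=256M_0m.\tag{3.7}$$

Introduce new coordinates $\xi_1,\dots,\xi_J$ and a new last coordinate $w$. Set

$$Y=\frac1{\sqrt J}\sum_i\xi_i,\qquad z=\omega-\omega_k+Y,\qquad\theta_i=\frac{2-i/J}8,\qquad q_i=\theta_iz-\sqrt J\,\xi_i.$$

With $Y_0=64M_0\gamma'\le D$, define

$$\tilde\varphi=\varphi+\frac1{2M_0}\big(\max_iq_i\big)_+^2+\gamma'(Y-Y_0-w)_+ .$$

The middle term is a variant of the classical hard function of Nemirovski and Yudin [12], with a feedback through $Y$. Again $\tilde\varphi(0)=0$, property (a) holds with $\gamma'$, and Lemma 2.1 shows that the run before block $k$ is unchanged.

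At step $n$ of block $k$, let $\gamma_n\in[0,\gamma]$ be the force of $\varphi$ on $\omega$. Let $\alpha_n\in[0,\gamma']$ be the force on $w$. The middle term contributes the subgradient $\beta_n\sum_i\pi_{ni}\nabla q_i$, where $\beta_n=(\max_iq_i)_+/M_0$ and $\pi_n$ is a probability vector on the maximizing indices. Put $\bar\theta_n=\sum_i\pi_{ni}\theta_i\in[\frac18,\frac14]$.

We may take $\gamma_j=\gamma$ for $j\le j_0$. To see this, run these steps in the coordinates $(\omega,\xi,w)$ with $\varphi$ replaced by $-\gamma\omega$, and keep the old values of $x'$. The new terms only lower $\omega$. By (a), a subgradient of $\varphi$ with last coordinate $-\gamma$ remains a subgradient when $\omega$ is lowered. So this is the actual run.

For a sequence $(c_j)$, write $[c]_n=\sum_{j\le n}a_{nj}c_j$. In particular, $[\gamma]_n$ refers to the sequence $(\gamma_j)$. At step $n$ we have

$$\begin{gathered}Y=[\beta(1-\bar\theta)-\alpha]_n,\qquad z=[\gamma]_n-[\beta\bar\theta]_n+Y,\qquad w=[\alpha]_n,\\ q_i=\theta_iz+[\beta\bar\theta+\alpha]_n-J[\beta\pi_{\cdot i}]_n .\end{gathered}\tag{3.8}$$

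We prove by induction that $\alpha_n\le\beta_n/4$ and that $\beta_n\pi_{ni}=0$ for $i>n$.

Since $n<J$, the induction hypothesis gives $[\beta\pi_{\cdot J}]_n\le\beta_n$. From $M_0\beta_n\ge q_J$ and (3.8) we get $(M_0+J)\beta_n\ge([\gamma]_n+Y)/8$. Hence

$$16M_0\beta_n\ge[\gamma]_n+Y.\tag{3.9}$$

If $\alpha_n>0$, then $Y\ge Y_0$, so $\beta_n\ge4\gamma'\ge4\alpha_n$. This is the first assertion.

It now follows from (3.8) that $Y\ge0$, that $z\ge[\beta]_n/4$, and that

$$M_0\beta_n\le z/4+[\beta]_n/2\le3z.$$

If $\beta_n>0$, then $z>0$, and for $i>n$,

$$q_n-q_i\ge\frac z{8J}-J\beta_n\ge z\Big(\frac1{8J}-\frac3{25J}\Big)>0.$$

Thus $\pi_{ni}=0$, and the induction is complete.

*Step 5. Using the amplifier.* By (3.9), $\beta_n\ge\gamma A_n/(16M_0)$. At the exit point of block $k$, (3.7) therefore gives

$$Y-w=\sum_nh_n\big(\beta_n(1-\bar\theta_n)-2\alpha_n\big)\ge\frac14\sum_nh_n\beta_n\ge4D.$$

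The force of the middle term on $Y$ is always nonnegative. Hence, up to position $t'$ of block $l$,

$$Y-Y_0-w\ge4D-D-2\gamma'(S_{kl}+t')>0.$$

So the force on $w$ is $\gamma'$ there, which proves (b). □

*Proof of Theorem 3.3* *Step 1. An optimal chain.* Put

$$C_{kl}=\min\{4r_{kl},\ (1+\eta)(S_{kl}+\Lambda M)\}.$$

Then $r_{kl}\le C_{kl}\le4r_{kl}$. Among all chains $0=k_0<k_1<\dots<k_n\le K$, choose one that maximizes

$$\Pi=\prod_{i=1}^n\frac{m_{k_i}}{C_{k_{i-1}k_i}}.$$

The chain with $n=0$ is allowed, so $\Pi\ge1$.

Every selected block has mass at least $M$. Indeed, suppose that a selected block $j$ has $m_j<M$. If it is the last one, deleting it increases $\Pi$. If its neighbours in the chain are $k$ and $l$, then

$$C_{kl}\le8\max\{r_{kj},r_{jl}\}<C_{kj}C_{jl}/m_j,$$

so deleting it again increases $\Pi$.

Every consecutive pair $(k,l)$ of the chain is regular. Otherwise $m_j>16r_{jl}$ for some $k<j<l$, and

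$$\frac{m_j}{C_{kj}C_{jl}}>\frac1{r_{kj}}\ge\frac1{C_{kl}}.$$

Inserting $j$ would then increase $\Pi$.

Suppose that $n\ge1$. Start from (3.5) with $\gamma=1/(2C_{0k_1})$, and apply Lemma 3.4 along the chain with $\gamma'=D/C_{kl}$. We find that $(k_n,\gamma,t)$ is attainable with $\gamma m_{k_n}=\Pi/2\ge\frac12$.

*Step 2. The mass after the chain.* Fix $i\le K-k_n$. Let $l_1<\dots<l_i$ be the $i$ heaviest blocks after $l_0=k_n$, and let $m_{(i)}$ be the least of their masses.

Apply Lemma 2.5, with $c=\Lambda M$, between each $l_{j-1}$ and $l_j$. This gives a continuation of the chain whose additional factor is at least

$$\prod_{j=1}^i\frac{m_{l_j}}{(1+\eta)\Lambda M(l_j-l_{j-1})^\sigma}\ge\Big(\frac{m_{(i)}}{2\Lambda M(K/i)^\sigma}\Big)^i.$$

By maximality this factor is at most $1$. Hence $m_{(i)}\le2\Lambda M(K/i)^\sigma$. Since $\sigma>1$, summing over $i$ gives

$$r:=r_{k_n,K+1}\le C_\varepsilon P^2K^\sigma.$$

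*Step 3. The final error.* Append a block $K+1$ of ordinary proximal steps, each of size at most $1$, with total mass $r$. Its length does not matter in Lemma 3.4. Put $\gamma'=1/(16r)$. Then $(K+1,\gamma',r)$ is attainable, by Lemma 3.4(i) if $n\ge1$ and by (3.5) if $n=0$.

Each appended step of size $\lambda$ decreases $\varphi$ by at least $\lambda\|v_i\|^2\ge\lambda\gamma'^2$. Since $\varphi\ge0$, the exit point $u$ of block $K$ satisfies

$$\varphi(u)\ge\gamma'^2r=\frac1{256r}.\qquad\square$$

*Proof of Theorem 1.1* For the upper bound, take $\lambda=\ell_0/L$ and the largest $j$ with $2^jp\le N$. Run Algorithm 1 for $2^jp$ steps, and then set $\delta_n=0$. The remaining steps do not increase $F$, so Theorem 3.1 applies.

For the lower bound, take $f=0$ and $g=\frac L2\varphi$. Then (1.2) reads

$$x_{n-1}-x_n=\delta_n(x_{n-2}-x_{n-1})+\tfrac12L\lambda_nv_n,\qquad v_n\in\partial\varphi(x_n).$$

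In each of the $K=\lfloor N/p\rfloor$ windows $\{(i-1)p+1,\dots,ip\}$, choose an index with $\delta_n=0$. In the first window choose $n=1$. Starting a block at each chosen index gives a block scheme with $K$ blocks of at most $2p$ steps. Condition (3.3) holds because $\delta_n\ge0$ and $L\lambda_n\le2$. Theorem 3.3 completes the proof. □

The same obstruction holds for smooth problems and arbitrarily long gradient steps.

**Corollary 3.5** *Consider a method made of $K$ blocks of at most $P$ steps, where within each block*

$$y_{i+1}=y_i-\frac1L\sum_{j\le i}H_{ij}\nabla f(y_j).$$

*Suppose that the coefficients are fixed in advance, with $H_{ij}\ge0$ and $H_{ii}\ge1$. For every $\varepsilon>0$ there are a convex $f$ with $L$-Lipschitz gradient and a starting point within distance $1$ of a minimizer such that the final error is at least $c_\varepsilon LP^{-2}K^{-s-\varepsilon}$.*

*Proof* Let $f$ be $L$ times the Moreau envelope of $\varphi$. Then $\nabla f(y)/L=y-\operatorname{prox}_\varphi y$. The points $x_i=\operatorname{prox}_\varphi y_i$ form a block scheme, with $a_{ii}=1$, $a_{ij}=\sum_{k=j}^{i-1}H_{kj}$ for $j<i$, and $h_j=\sum_{k\ge j}H_{kj}$. Append a block consisting of one proximal step, and use Theorem 3.3 with $f(y)\ge L\varphi(\operatorname{prox}_\varphi y)$. □

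In particular, the lower bound of Theorem 1.1 remains valid if the range $\lambda_n\le2/L$ is replaced by $\lambda_n\ge1/L$.

## 4 Illustrations

**Example 4.1** For $p=2$, Algorithm 1 is the alternated inertial method of [4, Algorithm 3] without scaling or errors. Here $A_0=2$ and $\vartheta=\frac15$. To two decimals, the inertial parameters are

$$(\delta_n)=(0,\ 0,\ 0.63,\ 0,\ 1.72,\ 0,\ 0.63,\ 0,\ 4.35,\ 0,\ \dots).$$

With $\lambda=\ell_0/L$, this one sequence gives the error $O(N^{-s})$ at $N=2,4,8,\dots$ for every problem (1.1). No summability condition is needed. By Theorem 1.1, replacing the period $2$ by any other fixed period leaves the optimal exponent unchanged.

**Example 4.2** Suppose that $(\delta_n)$ is $p$-interrupted, $\delta_n\le1$ and $\lambda_n\le2/L$. Take $H=\mathbb R$, $x_0=1$, $f=0$ and $g(x)=\gamma x_+$, where $\gamma=L/(4Np)$. Each step has length at most $2p\gamma/L$. Hence $x_N\ge\frac12$, and the error is at least $L/(8Np)$.

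For $p=N^\theta$ with $0\le\theta<1$, this limits the exponent to $1+\theta$, whereas the optimal exponent is $s+(2-s)\theta$. For instance, $p=\sqrt N$ gives $1.5$ against approximately $1.636$. Inertial parameters larger than $1$ are therefore necessary for optimality.

The results leave a factor $(N/p)^\varepsilon$ between the two bounds, and we have not optimized $\ell_0$. The lower bound does not cover negative inertial parameters or parameters that depend on the iterates.
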